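# Denoising High-Dimensional Geometric Graphs: An All-or-Nothing Threshold for Edges and Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Node embeddings aim to recover latent vectors from a graph that links similar nodes. Observed graphs also contain links unrelated to similarity. We determine how much of this noise a sparse random geometric graph can tolerate, in dimension $\log n\ll d=n^{o(1)}$. We compute the limiting mutual information between the latent vectors and the noisy graph, with or without node features, and find a discontinuous transition. On one side of an explicit curve, almost all geometric edges can be identified and the spurious edges cost nothing in embedding error, even when they outnumber the geometric edges by a power of $n$. On the other side, the graph is useless for both tasks. Under polynomial noise, we also prove that low-degree polynomials fail where recovery is possible.

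## 1 Introduction

A standard model for embedding a network assigns a hidden vector to each node and links two nodes when their vectors are close. With uniformly random directions, this is the random geometric graph. Its high-dimensional version is the usual setting for asking when a graph determines its embedding.

In that model every edge is evidence of similarity. Liu and Rácz (2021) introduced a noisy version, in which geometric edges are lost and random edges are added. They studied detection and pointed to recovery as the natural next question. Recovery has two parts: deciding which edges are geometric, and estimating the vectors.

In low dimension, common neighbours distinguish geometric edges from random ones. In the regime we study, the geometric edges form a locally tree-like graph, so this signal is absent. We show that the edges can nevertheless be separated, and we locate the threshold at which this becomes possible.

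### 1.1 Summary of main results

A special case of our results is the following.

**Theorem 1 (Informal).** *Take a random geometric graph in dimension $d$, with average degree $D\to\infty$, where $D=n^{o(1)}$ and $2D\log n/d\to\lambda$. Add every other edge independently with probability $n^{-\kappa}$, where $0<\kappa<1$. If*
$$\kappa\lambda>2\log\lambda+1/\lambda,$$
*then the geometric edges can be identified with a vanishing fraction of errors, and the optimal mean squared embedding error tends to $1/\lambda$. If the reverse inequality holds, no estimator improves on a trivial guess for either task.*

Formal statements, which also allow deleted edges and node features, are in Section 3.

The threshold compares the entropy of the geometric graph with the cost of finding its edges in the noise. The difficulty is to exclude intermediate explanations, which keep some true edges and replace the others by noise. We do so by proving that any fraction $a$ of the true edges, even one chosen with knowledge of the vectors, carries at least a fraction $a$ of the information. This is obtained from a log-determinant bound on the posterior Gram matrix.

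Our contributions are:

i) an exact formula for the mutual information in the noisy model;

ii) a sharp all-or-nothing threshold for the geometric edges, and the optimal embedding error on each side of it;

iii) a low-degree lower bound inside the region where recovery is possible.

Section 2 defines the model, Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. The proofs are in the supplement.

### 1.2 Related Works

Detection of high-dimensional geometry has been studied extensively; see Bubeck et al. (2016) and Du et al. (2026). For recovery without noise, Li and Schramm (2023) and Fernandez and Zhu (2026) analyse spectral embeddings, and Mao and Muthukumar (2026) treat anisotropic vectors. Cao and Zhu (2025) determine the bulk spectrum.

Mao and Zhang (2024) rule out consistent recovery, for any edge mechanism, when $d$ is at least of order $n$ times the binary entropy of the edge density. That bound counts spurious edges as information. In the setting of Theorem 1 it exceeds the true threshold by a power of $n$. For smooth kernels, Mao, Wu and Xu (2026) locate the recovery threshold up to constants and attain it spectrally. For our kernels the threshold is exact, and it lies beyond the reach of low-degree methods.

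Low-dimensional geometric graphs in random noise are studied by Parthasarathy et al. (2017) and Mao, Wein and Zhang (2024). Mossel et al. (2023) prove all-or-nothing results for a randomly placed copy of a fixed graph. Here the planted graph is itself unknown, and its shape accounts for almost all of its entropy.

Several ingredients come from elsewhere. The function $\iota$ below is the Gaussian-prior formula for rank-one matrix estimation (Lelarge and Miolane, 2019). Node features are modelled in the spirit of Deshpande et al. (2018). Our precision matrix is essentially the Bethe Hessian of Saade et al. (2014). The comparison of two posterior samples resembles coding proofs of the spread lemma (Rao, 2020).

Lemma S7 is an analogue, for dependent edges, of a bound of Montanari and Sen (2016). Passing from uniform control of a Gram-matrix objective to recovery follows Guédon and Vershynin (2016) and, for embeddings up to rotation, Davison, Morgan and Ward (2023).

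## 2 Framework

### 2.1 A noisy geometric graph

Let $x_1,\dots,x_n$ be independent $N(0,\mathrm{Id}/d)$ vectors in $\mathbb R^d$, and let $z_i=x_i/|x_i|$. These form the rows of $X$ and $Z$. Choose $\tau$ so that $\mathbb P(\langle z_1,z_2\rangle\ge\tau)=p$. We identify graphs with their edge sets.

- The *geometric graph* $G_Z$ contains the pairs with $\langle z_i,z_j\rangle\ge\tau$.
- The *signal* $S$ keeps each edge of $G_Z$ independently with probability $q\in(0,1]$.
- The *noise* $N$ is an independent Erdős–Rényi graph of density $\eta$.

We observe $G=S\cup N$. We also observe a feature matrix $Y$ with rows $y_i=\sqrt s\,x_i+w_i$, where the $w_i$ are independent $N(0,\mathrm{Id}/d)$ vectors and $s\ge0$ is fixed. Taking $s=0$ gives the problem without features.

Write $D=nqp$ and $L=\log(1/p)$. We assume throughout that, for some constant $c>0$,
$$D\to\infty,\qquad D=n^{o(1)},\qquad p\le n^{-c},$$
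$$\frac{2DL}{d}\to\lambda\in(0,\infty),\qquad \frac{\log(q/\eta)}{L}\to\kappa\in(0,1].$$
There are then $p^{-(1-\kappa)+o(1)}$ noise edges per signal edge.

### 2.2 Criteria for recovery

We measure edge recovery by
$$\mathcal R_{\rm edge}=\frac1{\mathbb E|S|}\sum_e\mathbb E\big(1[e\in S]-\mathbb P(e\in S\mid G,Y)\big)^2.$$
When $s>0$, the embedding error is
$$\mathcal R_s=n^{-1}\,\mathbb E\|X-\mathbb E[X\mid G,Y]\|_F^2.$$
When $s=0$, the vectors are identifiable only up to rotation, so we use
$$\mathcal R_0=\inf_{U=U(G)\in\mathbb R^{n\times d}}n^{-1}\,\mathbb E\min_{O\in O(d)}\|UO-X\|_F^2.$$
Ignoring the graph gives embedding error $1/(1+s)$.

## 3 Results

Let $m=m(\lambda,s)$ be the smaller solution of $1/m=1+s+\lambda(1-m)$, namely
$$m=\frac{2}{1+s+\lambda+\sqrt{(1+s+\lambda)^2-4\lambda}}.$$
Define
$$\iota(\lambda,s)=\frac{\lambda m^2}{4}-\frac12\log\big((1+s)m\big),\qquad \kappa_*(\lambda,s)=\frac{4\iota(\lambda,s)}{\lambda}.$$
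Without features, $\kappa_*=1$ for $\lambda\le1$, and $\kappa_*=2\lambda^{-1}\log\lambda+\lambda^{-2}$ for $\lambda>1$.

### 3.1 Asymptotic information in the graph

**Theorem 2.** *For every $s\ge0$,*
$$\frac{I(X;G\mid Y)}{nd}\to\frac\lambda4\min\{\kappa,\kappa_*(\lambda,s)\}.$$

The first branch is the sum of the information in the individual edge observations. The second is the information available to an observer who is shown $S$.

### 3.2 Guarantees for edges and embeddings

**Theorem 3.** *Let $s\ge0$. If $\kappa>\kappa_*$, then $\mathcal R_{\rm edge}\to0$. If $\kappa<\kappa_*$, then $\mathcal R_{\rm edge}\to1$.*

In the first case, thresholding the posterior probabilities at $1/2$ gives $\mathbb E|\widehat S\triangle S|=o(nD)$. In the second, Cauchy–Schwarz shows that any estimate with $O(nD)$ edges contains only $o(nD)$ signal edges in expectation.

**Theorem 4.** *For $s>0$,*
$$\mathcal R_s\to\begin{cases}m(\lambda,s)&\text{if }\kappa>\kappa_*,\\ 1/(1+s)&\text{if }\kappa<\kappa_*.\end{cases}$$
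*Without features,*
$$\mathcal R_0\to\begin{cases}1/\lambda&\text{if }\kappa\lambda>2\log\lambda+1/\lambda,\\ 1&\text{if }\kappa\lambda<2\log\lambda+1/\lambda.\end{cases}$$

### 3.3 A barrier for low-degree methods

Our estimators use the posterior distribution, and we do not claim that they are efficient. The next result is evidence that this is unavoidable. Recall that $\mathbb E\langle z_1,z_2\rangle^2=1/d$.

**Theorem 5.** *Suppose that $s=0$, $\kappa<1$, $q\le1/2$ and $k_n=o(D)$. Uniformly over polynomials $f$ of degree at most $k_n$ in the edge indicators of $G$,*
$$d\,\mathbb E\big(f(G)-\langle z_1,z_2\rangle\big)^2\ge1-o(1).$$

This holds for every $\lambda$. When $D\gg\log n$, it covers the logarithmic degrees that are used to model spectral methods.

## 4 Examples

**Added edges.** Take $q=1/2$, $D=\log^2n$ and $\eta=n^{-1/2}$. Each node has about $\sqrt n$ spurious neighbours. The transition occurs at $\lambda\approx9.02$, where $\mathcal R_0$ drops from $1$ to about $0.11$. Polynomials of degree $o(\log^2n)$ fail on both sides.

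**The Liu–Rácz model.** Here an edge has conditional probability $(1-q)p+q1[\langle z_i,z_j\rangle\ge\tau]$. This is our model with $\eta=(1-q)p$ and retention probability $q/(1-\eta)$. For fixed $q\in(0,1)$ we have $\kappa=1$, so the recovery threshold is
$$d=2qnp\log(1/p).$$
For comparison, the usual spectral heuristic equates the signal eigenvalue $qnp\tau$ with $\sqrt{np}$. It predicts the smaller value $2q^2np\log(1/p)$.

## 5 Conclusion and Future Work

Away from the curve $\kappa=\kappa_*$, spurious edges are asymptotically either harmless or fatal. We have not analysed the critical window. We also require $D=n^{o(1)}$, chiefly so that every subgraph of the signal is locally a tree. Polynomial signal degrees need a replacement for Lemma S6. Bounded degrees and the exact threshold for efficient algorithms also remain open.

# Supplemental Materials

## A Additional Notation

For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. Constants may depend on the fixed parameters. Our assumptions give $L\asymp\log n$, $d\asymp DL$ and $nD=o(nd)$. Both $\log(1/q)$ and $\log(1/\eta)$ are $O(L)$. By Lemma S5, $d\tau^2\sim2L$ and $D\tau^2\to\lambda$.

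Put $\Delta=D+D^{2/3}$. Form $S^\circ$ from $S$ by deleting all edges at vertices of degree greater than $\Delta$. Degrees in $S$ are binomial, so $\mathbb E|S\setminus S^\circ|=o(nD)$.

A random graph $T$ is *admissible* if $T\subseteq S$ and its degrees are at most $\Delta$. It may depend arbitrarily on all the variables and on extra randomness. Since $T=t$ implies $t\subseteq S$,
$$\mathbb P(T=t\mid X,Y)\le q^{|t|}1[t\subseteq G_Z].\tag{1}$$
Let $A_T$ and $\mathrm{Deg}_T$ be its adjacency and degree matrices, and set
$$K_T=\mathrm{Id}+\tau^2\mathrm{Deg}_T-\tau A_T,\qquad C_0=(1+\sqrt\lambda)^2+1.$$

Differentiating the definition of $\iota$ gives
$$\partial_\lambda\iota=\tfrac14\big(1-(1-m)^2\big),\qquad \partial_s\iota=\tfrac12\Big(m-\frac1{1+s}\Big),\qquad \iota(0,s)=\iota(\lambda,\infty)=0.\tag{2}$$

We use three standard results.

- **I-MMSE** (Guo et al., 2005). If $(X,U)$ is independent of the feature noise, then $I(X;Y\mid U)$ is concave in $s$, with derivative $\frac d2\mathbb E\|X-\mathbb E[X\mid U,Y]\|_F^2$.
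- **Transportation** (Talagrand, 1996). Any law $\nu$ on a Euclidean space can be coupled to $N(0,\mathrm{Id}/d)$ with mean squared distance at most $\frac2d\mathrm{KL}(\nu\,\|\,N(0,\mathrm{Id}/d))$.
- **Grothendieck's inequality.** If $\Gamma\succeq0$ and $\Gamma_{ii}\le1$, then $\langle B,\Gamma\rangle\le2\max_{a,b\in[-1,1]^n}a^\top Bb$ for every real matrix $B$.

## B Proof of Theorems 2 and 3

### B.1 Proof overview

1. Lemma S1 shows that $K_T+s$ acts as the posterior precision matrix for every admissible $T$.
2. Proposition S2 deduces that the information in $T$ is at least proportional to its size.
3. Proposition S3 shows that this bound is attained by the full signal.
4. Section B.5 applies these results to the edges shared by the truth and a posterior sample.

### B.2 The posterior precision matrix

**Lemma S1.** *Let $T$ be admissible and $\mathcal G=\sigma(T,Y)$. Put*
$$\widetilde X=X-\mathbb E[X\mid\mathcal G],\qquad \Xi=(K_T+s)X-\sqrt s\,Y.$$

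*(a) For $\mathcal G$-measurable $F\in\mathbb R^{n\times n}$ and $\Pi\in\mathbb R^{d\times d}$ with operator norms bounded by a constant,*
$$\mathbb E\langle F(K_T+s)\widetilde X\Pi,\widetilde X\rangle=d^{-1}\mathbb E[\operatorname{tr}F\operatorname{tr}\Pi]+o(n).$$

*(b) $\mathbb E\|\mathbb E[\Xi\mid\mathcal G]\|_F^2=o(n)$.*

*Proof.* Fix $\delta\in(0,1)$. Independently of everything else, put each vertex in $V_1$ with probability $\delta$, and otherwise in $V_0$. For a graph $t$, let $t_{00}$ and $t_{11}$ be its edges within these two sets. For $i\in V_1$, let $t(i)$ be the neighbours of $i$ in $V_0$.

*Step 1: a reference law.* Define
$$\varphi(x,x')=qp\,e^{d\tau\langle x,x'\rangle-d\tau^2|x|^2/2},\qquad \Omega=\mathbb E_x\prod_{j\in V_0}\big(1+\varphi(x,x_j)\big),$$
where $x$ is a fresh latent vector. Since $\mathbb E_{x'}\varphi(x,x')=qp$, we have $\mathbb E\log\Omega\le\log\mathbb E\Omega\le D$. Given the partition,
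$$\frac{q^{|t_{00}|}1[t_{00}\subseteq G_Z]}{(1+q)^{|(G_Z)_{00}|}}\cdot\frac{(qp)^{|t_{11}|}}{(1+qp)^{\binom{|V_1|}2}}\cdot\prod_{i\in V_1}\frac{\prod_{j\in t(i)}\varphi(x_i,x_j)}{\Omega}$$
is a probability density with respect to the law of $(X,Y)$ times counting measure on graphs.

By (1), the relative entropy of the law of $(X,Y,T)$ from this reference, averaged over the partition, is at most
$$O(nD)+L\,\mathbb E|T_{11}|+\mathbb E\sum_{i\in V_1}\sum_{j\in T(i)}\Big(L-d\tau\langle x_i,x_j\rangle+\tfrac12d\tau^2|x_i|^2\Big).$$
The second term is $O(\delta^2nd)$. On an edge, $\langle x_i,x_j\rangle\ge\tau|x_i||x_j|$. Also $\max_i\big||x_i|-1\big|\to0$ in mean square, because $d\gg\log n$. As $d\tau^2\sim2L$, the last term is at most $o(n\Delta L)$. The relative entropy is therefore $O(\delta^2nd)+o(nd)$.

*Step 2: a Gaussian coupling.* Let $\mathcal F$ be generated by the partition, $T$, $Y$ and $(x_j)_{j\in V_0}$. For $i\in V_1$, set
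$$h_i=1+s+\tau^2|T(i)|,\qquad v_i=\sqrt s\,y_i+\tau\sum_{j\in T(i)}x_j.$$
Note that $1\le h_i\le C$. Under the reference law, given $\mathcal F$, these $x_i$ are independent with laws $N(v_i/h_i,\mathrm{Id}/(dh_i))$.

The chain rule for relative entropy and the transportation inequality give, under the true law, a coupling
$$h_ix_i-v_i=\sqrt{h_i}\,(g_i+r_i),\qquad \mathbb E\sum_{i\in V_1}|r_i|^2=O(\delta^2n)+o(n).\tag{3}$$
Here, given $\mathcal F$, the $g_i$ are independent $N(0,\mathrm{Id}/d)$ vectors.

Row $i$ of $\Xi$ differs from $h_ix_i-v_i$ by the sum of $\tau^2x_i-\tau x_j$ over the $T$-neighbours $j\in V_1$. For any vectors $a_j$ that do not depend on the partition,
$$\mathbb E_{V_1}\Big|\sum_{j\in V_1}a_j\Big|^2\le\delta^2\Big|\sum_ja_j\Big|^2+\delta\sum_j|a_j|^2.\tag{4}$$
By (4) and Lemma S5(d), this difference has mean square $O(\delta)$, given $i\in V_1$. The same lemma gives $\mathbb E\|\Xi\|_F^2=O(n)$.

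Now let $\Psi$, with rows $\psi_i$, be any function of $(X,Y,T)$ with $\mathbb E\|\Psi\|_F^2=O(n)$. Restricting to the rows in $V_1$ and applying Cauchy–Schwarz gives
$$\mathbb E\langle\Xi,\Psi\rangle=\delta^{-1}\mathbb E\sum_{i\in V_1}\sqrt{h_i}\,\langle g_i,\psi_i\rangle+O(\sqrt\delta\,n)+o(n).\tag{5}$$

*Step 3: choosing $\Psi$.* For (b), take $\Psi=\mathbb E[\Xi\mid\mathcal G]$. This is $\mathcal F$-measurable, so the sum in (5) has mean zero.

For (a), take $\Psi=F^\top\widetilde X\Pi^\top$. The left side of (5) is then the left side of (a), and
$$\psi_i=F_{ii}\Pi\tilde x_i+\Pi\sum_{j\in V_0}F_{ji}\tilde x_j+\Pi\sum_{j\in V_1\setminus\{i\}}F_{ji}\tilde x_j.$$
The middle term is $\mathcal F$-measurable and contributes zero. By (4), the squared norms of the last terms have expected sum $O(\delta^2n)$ over $i\in V_1$, so they contribute $O(\sqrt\delta\,n)$. By (3), $\tilde x_i$ equals $(g_i+r_i)/\sqrt{h_i}$ plus an $\mathcal F$-measurable vector. The first term therefore contributes
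$$d^{-1}\mathbb E[\operatorname{tr}F\operatorname{tr}\Pi]+O(\sqrt\delta\,n)+o(n).$$
In both parts, let $n\to\infty$ and then $\delta\to0$. ∎

### B.3 The information in an arbitrary subgraph

**Proposition S2.** *For every admissible $T$,*
$$I(X;T\mid Y)\ge\frac{2d}{D}\,\iota(\lambda,s)\,\mathbb E|T|-o(nd).$$

*Proof.* Given $Y$, the entries of $X$ are independent Gaussians of variance $1/(d(1+s))$. Given $\mathcal G$, bound the entropy of $X$ by its cross-entropy against a Gaussian with the same mean and column precision $d\Theta$. For any $\mathcal G$-measurable $\Theta\succ0$, this gives
$$I(X;T\mid Y)\ge\frac d2\Big(\mathbb E\log\det\Theta-n\log(1+s)+n-\mathbb E\langle\Theta\widetilde X,\widetilde X\rangle\Big).$$

Take $\Theta=f(K_T)$, where $f(x)=\min\{(x+s)_+,C_0+s\}+\varepsilon$. Then $\Theta=F(K_T+s)+\varepsilon\,\mathrm{Id}$ for a function $F$ of $K_T$ with $0\preceq F\preceq\mathrm{Id}$. Lemma S1(a) gives
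$$\mathbb E\langle\Theta\widetilde X,\widetilde X\rangle\le(1+\varepsilon)n+o(n).$$
Lemma S6(b) gives
$$\mathbb E\log\det\Theta\ge n\log(1+s)+\frac4D\iota(\lambda,s+\varepsilon)\,\mathbb E|T|-o(n).$$
Combine these bounds and let $\varepsilon\to0$. ∎

### B.4 The information in the signal

**Proposition S3.** *Both $I(X;S\mid Y)$ and $I(X;S^\circ\mid Y)$ equal $nd\,\iota(\lambda,s)+o(nd)$.*

*Proof.* Cross-entropy against the law proportional to $(qp)^{|t|}$ gives
$$H(S\setminus S^\circ)\le\mathbb E|S\setminus S^\circ|\log\frac1{qp}+nD=o(nd).$$
So the two informations differ by $o(nd)$, and Proposition S2 supplies the lower bound.

For the upper bound, write $Y_\sigma$ for features of strength $\sigma>0$. Apply Lemma S1(a) with $T=S^\circ$, $\Pi=\mathrm{Id}$ and $F=(|K_T|+\sigma)^{-1}$. Since $\|F(K_T+\sigma)\|\le1$, Lemma S6(a) yields
$$\mathbb E\|X-\mathbb E[X\mid S^\circ,Y_\sigma]\|_F^2\ge n\,m(\lambda,\sigma)-o(n).$$
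We have $I(X;S^\circ\mid Y_\sigma)=I(X;S^\circ)+I(X;Y_\sigma\mid S^\circ)-I(X;Y_\sigma)$. Hence I-MMSE, Fatou's lemma and (2) give, for fixed $\sigma>s$,
$$I(X;S^\circ\mid Y_s)\le nd\,\iota(\lambda,s)+I(X;S\mid Y_\sigma)+o(nd).\tag{6}$$

It remains to make the middle term small. Fix $\delta\in(0,1/3)$ and choose $\sigma$ with $\sigma/(1+\sigma)>1-\delta$. Let $E_{ij}$ be the event that rows $i$ and $j$ of $Y_\sigma$ have cosine at least $(1-\delta)\tau$. Their directions are independent and uniform, so $\mathbb P(E_{ij})\le p^{1-3\delta}$ for large $n$.

Given $ij\in G_Z$, the inner product of these rows is at least $\sigma\tau|x_i||x_j|-O_P(d^{-1/2})$, and their squared norms tend to $1+\sigma$. Since $\tau\sqrt d\to\infty$, we get $\mathbb P(E_{ij}\mid ij\in G_Z)\to1$.

Compare the law of $S$ given $X$ with independent edges of probabilities $r_{ij}=\frac q2(p+p^{3\delta}1[E_{ij}])$, which satisfy $\mathbb Er_{ij}\le qp$. For $r\le1/2$, the Bernoulli relative entropy obeys $\mathrm{kl}(a\|r)\le a\log(a/r)+2r$. Thus
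$$I(X;S\mid Y_\sigma)\le\binom n2qp\,(3\delta+o(1))L=O(\delta nd).$$
Insert this in (6) and let $\delta\to0$. ∎

### B.5 Comparing the truth with a posterior sample

Draw $S'$ from the posterior of $S$ given $(G,Y)$, conditionally independently of everything else. Put
$$a=\frac{\mathbb E|S\cap S'|}{\mathbb E|S|}=1-\mathcal R_{\rm edge}.$$
Let $Q$ be the law of $N$, and let $\mathcal D=\mathbb E\log(\mathbb P(G\mid Y)/Q(G))\ge0$. The conditional laws of $G$ given $X$ and given $S$ are product laws, so
$$I(X;G\mid Y)=\binom n2p\,\mathrm{kl}(q+\eta-q\eta\,\|\,\eta)-\mathcal D=nd\,\frac{\kappa\lambda}4-\mathcal D+o(nd),\tag{7}$$
$$I(S;G\mid Y)=\mathbb E|S|\log(1/\eta)-\mathcal D.\tag{8}$$

By the construction of $S'$,
$$I(S;G\mid Y)=I(S';S,N\mid Y)=I(S';S\mid Y)+I(S';N\mid S,Y).$$
Given $(S,Y)$, the graph $N$ has law $Q$. Given $S'$ as well, it must contain $S'\setminus S$. The last term is therefore at least $\mathbb E|S'\setminus S|\log(1/\eta)$. With (8), this gives
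$$\mathcal D\le\mathbb E|S\cap S'|\log(1/\eta)-I(S';S\mid Y).$$

The graph $T=S^\circ\cap S'$ is admissible, and $\mathbb E|T|=anD/2+o(nD)$. Since $T$ is a subset of both $S$ and $S'$,
$$I(S';S\mid Y)\ge H(T\mid Y)-H(T\mid S)-H(T\mid S')\ge H(T\mid Y)-O(nD).$$
By (1),
$$H(T\mid Y)=I(X;T\mid Y)+H(T\mid X,Y)\ge I(X;T\mid Y)+\mathbb E|T|\log(1/q).$$
Proposition S2 now gives $\mathcal D\le nd\,a\lambda(\kappa-\kappa_*)/4+o(nd)$.

Substitute this in (7) for a lower bound on $I(X;G\mid Y)$. For upper bounds, use $\mathcal D\ge0$, and use data processing with Proposition S3. We obtain
$$(1-a)\kappa+a\kappa_*-o(1)\le\frac{4I(X;G\mid Y)}{\lambda nd}\le\min\{\kappa,\kappa_*\}+o(1).$$
This proves Theorem 2. It also forces $a\to1$ when $\kappa>\kappa_*$ and $a\to0$ when $\kappa<\kappa_*$, which proves Theorem 3. ∎

## C Proof of Theorem 4

### C.1 Features, and the lower bound without them

By Theorem 2, the concave functions $s\mapsto I(X;G,Y)/(nd)$ converge to
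$$J(s)=\tfrac12\log(1+s)+\min\{\kappa\lambda/4,\iota(\lambda,s)\}.$$
Their derivatives converge at every $s>0$ where $J$ is differentiable. I-MMSE and (2) give the claim for $\mathcal R_s$.

Now let $U(G)$ have error $e_n\le2$ up to rotation. Round each entry of the optimal rotation to a multiple of $1/n$, obtaining $\widehat O$. Then $H(\widehat O)=O(d^2\log n)=o(nd)$, and $U\widehat O$ estimates $X$ with error $e_n+o(1)$. For fixed $s>0$, I-MMSE gives
$$I(X;Y\mid G)\le H(\widehat O)+I(X;Y\mid G,\widehat O)\le nd\,se_n/2+o(nd).$$
Letting $n\to\infty$ and then $s\to0$ shows that $\liminf\mathcal R_0\ge2J'(0+)$.

This bound equals $1$ if $\kappa<\kappa_*(\lambda,0)$ or $\lambda\le1$. It equals $1/\lambda$ if $\kappa>\kappa_*(\lambda,0)$. As $2\log\lambda+1/\lambda\ge\lambda$ for $\lambda\le1$, these cases cover the statement. The estimator $U=0$ attains error $1$. It remains to attain $1/\lambda$ when $\kappa>\kappa_*(\lambda,0)$, in which case $\lambda>1$.

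### C.2 Posterior means with weak features

**Lemma S4.** *Let $\lambda>1$ and $\gamma=1-1/\lambda$. If $s=s_n\to0$ sufficiently slowly, then $M=\mathbb E[Z\mid S^\circ,Y]$ has the following properties.*

*(a) Its rows have norm at most $1$. Moreover, $\|M\|^2\le(1+o_P(1))n/d$ and $|\mathbf 1^\top M|^2=O_P(n)$. Uniformly over $k$ and over sets of $k$ rows, the sum of the rows has norm $O_P(1)(\sqrt k+k\tau)$.*

*(b) $\|K_{S^\circ}M\|_F^2=o_P(n)$.*

*(c) Both $\frac dnM^\top M$ and $\frac dnZ^\top M$ are within $o_P(\sqrt d)$ of $\gamma\,\mathrm{Id}$ in Frobenius norm.*

*Proof.* Direct calculation gives $\mathbb E\|X-Z\|_F^2=O(n/d)$ and $\mathbb E|\mathbf 1^\top Z|^2=n$. It also gives $\mathbb E\|\frac dnZ^\top Z-\mathrm{Id}\|_F^2=O(d^2/n)=o(1)$, and likewise for $X$. Part (a) follows by Jensen's inequality and Lemma S5(d).

For the other parts, first fix $s\in(0,1)$. Use the notation of Lemma S1 with $T=S^\circ$, and put $K=K_T$ and $\bar M=\mathbb E[X\mid\mathcal G]$. Lemma S1(b) gives $\mathbb E\|K\bar M\|_F^2\le Csn+o(n)$, with $C$ independent of $s$. Since $\|K\|^2=O(D)=o(d)$, the same holds for $M$.

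By Proposition S3, concavity and I-MMSE,
$$\mathbb E\|\widetilde X\|_F^2=mn+o(n).\tag{9}$$
Let $\Sigma=\frac dn\mathbb E[\widetilde X^\top\widetilde X\mid\mathcal G]$. Apply Lemma S1(a) with $F=(|K|+s)^{-1}$, taking $\Pi$ to project onto the eigenvectors of $\Sigma$ with eigenvalue below $m$. With Lemma S6(a), this gives $\mathbb E\operatorname{tr}(m\,\mathrm{Id}-\Sigma)_+=o(d)$.

By (9), $\Sigma-m\,\mathrm{Id}$ therefore has expected trace norm $o(d)$. So does $\frac dn\bar M^\top\bar M-(1-m)\mathrm{Id}$, because
$$\tfrac dn\mathbb E[X^\top X\mid\mathcal G]=\tfrac dn\bar M^\top\bar M+\Sigma.$$
That difference has operator norm $O_P(1)$, so its Frobenius norm is $o_P(\sqrt d)$.

Next let $P$ project onto the columns of $\bar M$. Taking $F=(\mathrm{Id}-P)(|K|+s)^{-1}$ and $\Pi=\mathrm{Id}$ gives
$$mn-o(n)\le\mathbb E\big[\|(\mathrm{Id}-P)\widetilde X\|_F\|\widetilde X\|_F\big].$$
Together with (9), this forces $\mathbb E\|P\widetilde X\|_F^2=o(n)$. Hence $\frac dn\|\widetilde X^\top\bar M\|_F=o_P(\sqrt d)$.

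Replacing $(X,\bar M)$ by $(Z,M)$ changes the normalised products by $O_P(1)$. This proves (c) with $1-m(\lambda,s)$ in place of $\gamma$. A diagonal choice of $s_n\to0$ completes (b) and (c). ∎

### C.3 Recovery from the graph alone

Given $G$, draw $(X',S')$ from its posterior. Generate artificial features from $X'$ at strength $s_n$. Let $M'$ be the matrix of Lemma S4 computed from these features and $S'$. This is our estimator. It has the same law as $M$, and Theorem 3 gives $\mathbb E|S\triangle S'|=o(nD)$.

Put $K_*=(1+\lambda)\mathrm{Id}-\tau A_S$. We claim that
$$\sum_i|(K_*M)_i|+\sum_i|(K_*M')_i|=o_P(n).\tag{10}$$
By Lemma S4(b), the corresponding bounds hold with $K_{S^\circ}$ and $K_{(S')^\circ}$ in place of $K_*$. Replacing their diagonals by $1+\lambda$ costs $o_P(n)$, by concentration of the degrees. By Lemma S4(a) and Cauchy–Schwarz, changing $r$ edges costs $O_P(1)(\tau\sqrt{nr}+\tau^2r)$. This is $o_P(n)$ when $r=o_P(nD)$, which proves (10).

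Define
$$R=\frac d{\gamma n}Z^\top M',\qquad W=M'-MR.$$
With probability tending to one, $\|R\|$ and the row norms of $W$ are bounded by a constant. Lemma S4 and (10) give
$$\|Z^\top W\|_F^2=o_P(n^2/d),\qquad|\mathbf 1^\top W|^2=O_P(n),\qquad\langle K_*W,W\rangle=o_P(n).$$

Let $\tau_1=\mathbb E[\langle z_1,z_2\rangle\mid 12\in G_Z]\sim\tau$, and define $B$, which has zero diagonal, by
$$A_S=\sqrt D\,B+qp(\mathbf 1\mathbf 1^\top-\mathrm{Id})+qp\tau_1d\,(ZZ^\top-\mathrm{Id}).\tag{11}$$
The last two terms contribute at most $o_P(n)$ to $\tau\langle A_SW,W\rangle$. By Lemma S7, the first contributes at most $2\sqrt\lambda\|W\|_F^2+o_P(n)$. Consequently,
$$(\sqrt\lambda-1)^2\|W\|_F^2\le\langle K_*W,W\rangle+o_P(n)=o_P(n).$$

By Lemma S4(c), $M$ and $M'$ are within $o_P(\sqrt n)$ in Frobenius norm of $\sqrt{\gamma n/d}\,V$ and $\sqrt{\gamma n/d}\,V'$. Here $V$ and $V'$ are their polar factors, with orthonormal columns. The bound on $W$ gives $\|(\mathrm{Id}-VV^\top)V'\|_F^2=o_P(d)$. The singular values of $V^\top V'$ therefore sum to $d-o_P(d)$, and
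$$\min_{O\in O(d)}\|M'O-M\|_F^2=o_P(n).$$

Finally, Lemma S4(c) gives $\|M-Z\|_F^2/n\to1-\gamma=1/\lambda$ in probability. The loss relative to $Z$ is bounded, and $\mathbb E\|X-Z\|_F^2=o(n)$. Thus $M'$ has expected error at most $1/\lambda+o(1)$. Fixing its auxiliary randomness gives a deterministic estimator with no larger error. ∎

## D Proof of Theorem 5

We use the bound of Schramm and Wein (2022) for binary observations. Suppose the observations are conditionally independent Bernoulli variables with random means $\pi_e\in[a,b]\subset(0,1)$. For a target $\zeta$ and a polynomial $f$ of degree at most $k$,
$$\frac{(\mathbb E f\zeta)^2}{\mathbb Ef^2}\le\sum_{|\alpha|\le k}\frac{c_\alpha^2}{(a(1-b))^{|\alpha|}},$$
where $c_\alpha$ is the joint cumulant of $\zeta$ and $(\pi_e)_{e\in\alpha}$. The target may be any function of the latent vectors, since replacing it by $\mathbb E[\zeta\mid\pi]$ changes neither side.

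Take $\zeta=\langle z_1,z_2\rangle$ and $\pi_e=\eta+(1-\eta)q1[e\in G_Z]\in[\eta,3/4]$. Then $c_\emptyset=0$. If the multigraph $\alpha+\{12\}$ has a vertex of degree one, the variable on that edge is independent of the others by rotation invariance, and $c_\alpha=0$.

A contributing $\alpha$ with $k$ edges therefore uses at most $k-1$ vertices other than $1$ and $2$. There are at most $n^{k-1}(k+1)^{2k}$ such graphs. The moment–cumulant formula and Lemma S5(b) give
$$|c_\alpha|\le(k+1)^{2k+1}\big(qp^{1-o(1)}\big)^k.$$
Since $k_n=n^{o(1)}$ and $nq^2p^2/\eta=Dp^{1-\kappa+o(1)}$, the sum is at most
$$n^{-1}\sum_{k\ge1}\big(n^{o(1)}p^{1-\kappa}\big)^k=o(1/d).$$
The result follows from $\mathbb E(f-\zeta)^2\ge\mathbb E\zeta^2-(\mathbb Ef\zeta)^2/\mathbb Ef^2$. ∎

## E Intermediate results

### E.1 Geometric estimates

**Lemma S5.** *Write $\zeta=\langle z_1,z_2\rangle$.*

*(a) $d\tau^2\sim2L$ and $\mathbb E[\zeta^2\mid\zeta\ge\tau]\sim\tau^2$.*

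*(b) If $k_n=o(D)$, then $\mathbb P(\alpha\subseteq G_Z)\le p^{(1-o(1))|\alpha|}$, uniformly over graphs with $|\alpha|\le k_n$.*

*(c) A fixed connected graph containing a cycle has at most $n^{-1+o(1)}$ expected copies in $S$ through vertex $1$. In particular, the ball of any fixed radius about that vertex is a tree with probability tending to one.*

*(d) There is a random $\omega$, with all moments bounded, such that any sum of $k$ distinct rows of $X$, or of $Z$, has squared norm at most $\omega^2(k+k^2\tau^2)$.*

*Proof.* (a) The bound $\mathbb P(\zeta\ge t)\le e^{-dt^2/2}$ gives $d\tau^2\le2L$, so $\tau\to0$. Integrating the same bound gives $\mathbb E[\zeta^2\mid\zeta\ge\tau]\le(2L+2)/d$. The density of $\zeta$ is at least a constant times $\sqrt d(1-t^2)^{(d-3)/2}$. Integrating it over $[\tau,\tau+d^{-1/2}]$ gives $d\tau^2\ge(2-o(1))L$.

(b) Let $k=|\alpha|$. We have $\operatorname{tr}A_\alpha=0$, $\operatorname{tr}A_\alpha^2=2k$ and $\tau\|A_\alpha\|=o(1)$. Hence
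$$\mathbb E\exp\Big(d\tau\sum_{ij\in\alpha}\langle x_i,x_j\rangle\Big)=\det(\mathrm{Id}-\tau A_\alpha)^{-d/2}=e^{(1+o(1))d\tau^2k/2}.$$
Jensen's inequality over the radii bounds the left side below by $\mathbb P(\alpha\subseteq G_Z)\,e^{d\tau^2k(\mathbb E|x_1|)^2}$. Now use (a) and $\mathbb E|x_1|\to1$.

(c) Such a graph has $v$ vertices and at least $v$ edges. By (b), its expected count is $O(n^{v-1}(qp^{1-o(1)})^v)=n^{-1+o(1)}$.

(d) Let $v$ be such a sum divided by $\sqrt k$. Then $\mathbb Ee^{\langle u,v\rangle}\le e^{|u|^2/(2d)}$ for every $u$. Averaging over $u\sim N(0,\frac d2\mathrm{Id})$ gives $\mathbb Ee^{d|v|^2/4}\le2^{d/2}$. The smallest valid $\omega$ therefore satisfies
$$\mathbb P(\omega>t)\le2\sum_{k\ge1}n^k2^{d/2}e^{-dt^2(1+k\tau^2)/4}\le e^{-t^2}$$
for $t\ge C$, since $d\tau^2\asymp\log n$. ∎

### E.2 Traces on locally tree-like graphs

**Lemma S6.** *Let $T$ be admissible, let $\sigma>0$, and let $f$ be bounded and continuous on $\mathbb R$.*

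*(a) If $f(x)=1/(x+\sigma)$ on $[0,C_0]$, then $\mathbb E\big(n\,m(\lambda,\sigma)-\operatorname{tr}f(K_T)\big)_+=o(n)$.*

*(b) If $f(x)=\log(x+\sigma)$ on $[0,C_0]$, then*
$$\mathbb E\operatorname{tr}f(K_T)\ge n\log(1+\sigma)+\frac4D\iota(\lambda,\sigma)\,\mathbb E|T|-o(n).$$

*Proof.* On the universal cover of $T$, define $\mathcal K(u)=\mathrm{Id}+u\,\mathrm{Deg}-\sqrt u\,A$ for $0\le u\le\tau^2$. Let $\operatorname{Tr}$ sum diagonal entries over one lift of each vertex. This is a trace on the bounded operators invariant under deck transformations.

Let $m_i$ be the diagonal entry of $(\mathcal K(u)+\sigma)^{-1}$ at $i$. Let $g_{j\to i}$ be the corresponding entry at $j$ when the operator is restricted to the branch at $j$ away from $i$. Schur complementation gives
$$\frac1{g_{j\to i}}=1+\sigma+u+u\sum_{l\sim j,\ l\ne i}(1-g_{l\to j}),\qquad\frac1{m_j}=\frac1{g_{j\to i}}-ug_{i\to j}.$$
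On finite subtrees, induction from the leaves shows that every Schur pivot is at least $1$, even when $\sigma=0$. Passing to the limit gives $\mathcal K(u)\succeq0$ and $0<g_{j\to i}\le m_j\le1$. Also $\mathcal K(u)\preceq C_0\,\mathrm{Id}$ for large $n$, since $\|A\|\le2\sqrt\Delta$ on a tree.

The smallest message $g_*$ satisfies $1/g_*\le1+\sigma+\tau^2+u\Delta(1-g_*)$. It follows that
$$m_i\ge m(u\Delta,\sigma+\tau^2)\quad\text{for every }i,\tag{12}$$
including isolated vertices, where $m_i=1/(1+\sigma)$.

For neighbours, the $(i,j)$ entry of the inverse is $\sqrt u\,m_ig_{j\to i}$. Therefore
$$\frac{d}{du}\operatorname{Tr}\log(\mathcal K(u)+\sigma)=\sum_i\sum_{j\sim i}m_i\Big(1-\frac{g_{j\to i}}2\Big)\ge\sum_{ij\in T}\big(1-(1-m_i)(1-m_j)\big).$$
Integrating, and using (12) and (2), we obtain
$$\operatorname{Tr}\log(\mathcal K(\tau^2)+\sigma)\ge n\log(1+\sigma)+\frac{4|T|}\Delta\,\iota(\tau^2\Delta,\sigma+\tau^2).\tag{13}$$

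To return to $T$, choose polynomials $P_-\le f\le P_+$ on $\mathbb R$ that differ by at most $\varepsilon$ on $[0,C_0]$. They exist by Weierstrass approximation on $[-2C_0,2C_0]$, followed by adding and subtracting a small constant and a high even power of $2x/(3C_0)$.

The entries $P_\pm(K_T)_{ii}$ agree with those on the cover whenever a sufficiently large fixed ball about $i$ in $S$ is a tree. By Lemma S5(c),
$$\mathbb E\big|\operatorname{tr}f(K_T)-\operatorname{Tr}f(\mathcal K(\tau^2))\big|\le\varepsilon n+o(n).$$
Let $\varepsilon\to0$ and apply (12) and (13). ∎

### E.3 A uniform bound over Gram matrices

**Lemma S7.** *The matrix $B$ defined in (11) satisfies*
$$\mathbb E\sup_{\Gamma\succeq0,\ \Gamma_{ii}\le1}\big(\langle B,\Gamma\rangle-2\operatorname{tr}\Gamma\big)=o(n).$$

*Proof. Step 1: correlations within a row.* Let $b$ be the kernel $1[\zeta\ge\tau]-p-p\tau_1d\zeta$ on the sphere. It annihilates spherical harmonics of degrees zero and one. By the Funk–Hecke formula, its eigenvalue in degree $\ell\ge2$ is $p\,\mathbb E[P_\ell(\zeta)\mid\zeta\ge\tau]$, where $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$.

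Laplace's representation is $P_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^\ell$, with $\xi$ a coordinate of a uniform point of $\mathbb S^{d-2}$. It gives $|P_\ell(t)|\le t^2+1/(d-1)$ for $\ell\ge2$. Thus $\|b\|_{\rm op}=O(p\tau^2)$, and also $\|b\|_{L^2}\le\sqrt p$.

Put $k(z,z')=q^2\mathbb E_v[b(z,v)b(z',v)]$, with $v$ uniform on the sphere. We claim that
$$\mathbb E\max_{a,a'\in[-1,1]^n}\sum_{j\ne l}k(z_j,z_l)a_ja'_l\le C\big(n^2\|k\|_{\rm op}+n^{3/2}\|k\|_{L^2}\big)=O(\sqrt D).\tag{14}$$
Averaging over bipartitions reduces this, at a factor of four, to two independent samples $(z_j)$ and $(z'_l)$ of size at most $n$. Maximise over $a$, and apply symmetrisation and contraction in the first sample. The expectation is at most
$$n\,\mathbb E\sup_{|f|\le1}\sum_l|(kf)(z'_l)|+2\,\mathbb E\sum_l\Big|\sum_j\epsilon_jk(z_j,z'_l)\Big|,$$
where the $\epsilon_j$ are independent signs. The second term is at most $2n^{3/2}\|k\|_{L^2}$. Symmetrisation and contraction in the second sample bound the first term by $n^2\|k\|_{\rm op}+2n^{3/2}\|k\|_{L^2}$. Finally, $\|k\|_{\rm op}=O(q^2p^2\tau^4)$ and $\|k\|_{L^2}=O(q^2p^{3/2}\tau^2)$. This proves (14).

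*Step 2: adding one vertex at a time.* Fix $\beta\in(0,1)$. Let $B_r$ be the leading $r\times r$ block of $B$, and define
$$\Phi_r=\max_{\Gamma\succ0,\ \Gamma_{ii}=1}\big(\beta\langle B_r,\Gamma\rangle+\log\det\Gamma\big).$$
For every diagonal $\Lambda\succ\beta B_r$,
$$\Phi_r\le\operatorname{tr}\Lambda-r-\log\det(\Lambda-\beta B_r).$$
If $\Gamma_r$ is the maximiser, stationarity makes $\Lambda=\Gamma_r^{-1}+\beta B_r$ diagonal, and this choice gives equality.

Let $v$ be the next column of $B$ above the diagonal. Extend $\Lambda$ by the entry $1+\beta^2v^\top\Gamma_rv$. The new Schur complement is $1$, so
$$\Phi_{r+1}\le\Phi_r+\beta^2v^\top\Gamma_rv.$$
Given the first $r$ vectors and the edges among them, $\mathbb Ev_j^2\le1/n$ and $\mathbb Ev_jv_l=k(z_j,z_l)/D$ for $j\ne l$. Grothendieck's inequality and (14) give $\mathbb Ev^\top\Gamma_rv\le r/n+O(D^{-1/2})$. Hence
$$\mathbb E\Phi_n\le\beta^2n/2+o(n).\tag{15}$$

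*Step 3: a nearly optimal matrix.* Put $\widehat A=A_S/\sqrt D$. In $S$, trees have the same probabilities as in an Erdős–Rényi graph, and patterns with cycles are negligible by Lemma S5(c). The usual count of closed walks therefore shows that the first two moments of $(\widehat A^\ell)_{11}$ tend to the $\ell$th semicircle moment and its square. By polynomial approximation, $f(\widehat A)_{11}$ converges in mean to the semicircle integral of $f$, for every continuous $f$ of polynomial growth.

Take $f(x)=(1+\beta^2-\beta x)^{-1}$ on $[-2,2]$, extended continuously by constants. The semicircle integrals of $f$, $xf$, $\log f$ and $1/f$ are $1$, $\beta$, $-\beta^2/2$ and $1+\beta^2$, respectively.

Rescale $f(\widehat A)$ symmetrically to have unit diagonal, obtaining $\Gamma_*$. Its eigenvalues are bounded above and away from zero, and $\mathbb E\|\Gamma_*-f(\widehat A)\|_F^2=o(n)$. Also $\mathbb E\|\widehat A\|_F^2\le n$ and $\mathbb E\|\widehat A-B\|_F^2=O(D+d)=o(n)$. Thus, with errors of expected size $o(n)$,
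$$\langle B,\Gamma_*\rangle=\beta n,\qquad\log\det\Gamma_*=-\beta^2n/2,\qquad\sum_i\big|(\Gamma_*^{-1})_{ii}-1-\beta^2\big|=0.$$

*Step 4: perturbing it.* Let $\Gamma\succeq0$ have diagonal at most $1$. For small $t>0$, the matrix $\Gamma_*+t(\Gamma-\operatorname{diag}\Gamma)$ is feasible for $\Phi_n$ and dominates $\Gamma_*-t\operatorname{diag}\Gamma$. Expanding the log-determinant of the latter gives
$$\Phi_n\ge\beta^2n/2+t\big(\beta\langle B,\Gamma\rangle-(1+\beta^2)\operatorname{tr}\Gamma\big)-C_\beta t^2n-e_n,$$
where $e_n$ does not depend on $\Gamma$ and $\mathbb E|e_n|=o(n)$.

Take the supremum over $\Gamma$, take expectations and use (15). Letting $n\to\infty$ and then $t\to0$ proves the lemma with $\beta+1/\beta$ in place of $2$. Since $\operatorname{tr}\Gamma\le n$, letting $\beta\to1$ finishes the proof. ∎
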